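# Non-Gaussian Universality at All Times for Reversible Training and Spin Glass Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

The Master Theorem of Golikov and Yang shows that a wide network is insensitive to the distribution of its hidden weights over any fixed number of training steps. We prove universality with no restriction on time. Our results concern heat-bath dynamics at positive temperature, in an energy built from independent weights with bounded moments. The key estimate bounds every derivative of the dynamics with respect to its energy, uniformly in time.

For the Sherrington–Kirkpatrick model, and for bounded smooth two-hidden-layer networks with $e^{O(n)}$ parameter values at inverse temperature $n$, we obtain three levels of universality. Two matching moments determine the relaxation time up to a factor $e^{O(n^{5/6})}$. Three, with exponential tails, determine the order of magnitude of hitting times from equilibrium. Four determine equilibrium correlations at all times up to $O(n^{-1/2})$.

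For Ising $p$-spin glasses with $p\ge3$ and an arbitrary start, the law of any fixed number of snapshots is universal in total variation, uniformly in their times. This needs at most six matching moments, and two if $p\ge7$. We also treat bounded smooth Tensor Programs of any fixed depth, trained from their prior at inverse temperature up to $n^{2/3-\delta}$, given enough matching moments. Noiseless gradient descent and the Sherrington–Kirkpatrick model from a uniform start are not covered.

## 1 Introduction

Practitioners initialize networks with Gaussian, uniform or truncated weights and expect the same outcome. Physicists expect the same of the couplings in a spin glass. Golikov and Yang proved a version of the first expectation for Tensor Programs, a language that expresses the training of wide networks [1, 2].

**Theorem 1.1** ([1, Theorem 3.7], abridged)**.** *Fix a Tensor Program with polynomially smooth nonlinearities. Let its $n\times n$ matrices have independent entries with mean $0$, variance $1/n$ and $j$th moments $O(n^{-j/2})$. Then each scalar of the program converges, almost surely and in every $L^p$ with $p<\infty$, to its limit under Gaussian weights.*

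The number of training steps is fixed before $n\to\infty$. The theorem therefore cannot say whether the weight distribution affects how long training takes to converge, or where it goes after leaving a local minimum. In a rugged landscape these events can take exponentially long.

The proof of Theorem 1.1 bounds derivatives of the output with respect to single weights. Its constants deteriorate with each step, as they must for a general iteration. We show that for *reversible* dynamics the derivatives are controlled by the initial distance from equilibrium, however much time has elapsed. The method is to make the energy complex and bound the resulting evolution in a suitable $L^q$ space.

**Our contributions.**

- We bound all derivatives of heat-bath dynamics with respect to the energy, uniformly in time (Theorem 2.3). For the first derivative, the dependence on the start is optimal up to a logarithm (Proposition 5.1).
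- We deduce comparison theorems for laws, hitting times and relaxation times, for energies that depend weakly on each of many independent weights (Theorems 2.5–2.7).
- We apply them to heat-bath training of Tensor Programs, and to Ising spin glasses at every positive temperature. Section 3 gives the moment and temperature conditions.

No mixing estimate is assumed, and the Gaussian dynamics need not have a limit.

## 2 Reversible Dynamics: Main Results

### 2.1 Smoothness in the energy

**Setup 2.1** (Dynamics)**.** *Let $\Omega$ be a finite set with at least two elements. Let $R$ be a symmetric nonnegative function on pairs whose support is a connected graph. Given an energy $H:\Omega\to\mathbb R$, the process $(\Theta_t)_{t\ge0}$ jumps from $\theta$ to $\theta'$ at rate*
$$\frac{R(\theta,\theta')}{1+e^{H(\theta')-H(\theta)}}. \tag{1}$$

The process is reversible for the Gibbs measure $\pi_H\propto e^{-H}$. We write $L_H$ for its generator and $t_{\rm rel}$ for the inverse of the smallest nonzero eigenvalue of $-L_H$.

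A *target* is either a fixed set $B\subseteq\Omega$, or a set $B_Y$, where $(B_y)_{y\in\Omega}$ is a fixed family and $Y\sim\pi_H$ is independent of the process. We write $\tau$ for the hitting time of the target, so $\tau=\infty$ if it is empty. Brackets $\langle\cdot\rangle$ average over the process and $Y$ at fixed $H$.

**Definition 2.2** (Experiment)**.** An *experiment* consists of a start, a target, times $0\le t_1\le\dots\le t_m$, and an observable $F:\Omega^m\to[-1,1]$. Its value is
$$\Phi(H)=\big\langle F(\Theta_{t_1},\dots,\Theta_{t_m})\,\mathbb I(\tau>t_m)\big\rangle .$$
We call $F$ a *product* if $F=f_1\otimes\dots\otimes f_m$ with all $|f_j|\le1$. There are three types of experiment, each with a *distance from equilibrium* $\Sigma$.

| Type | Law of $\Theta_0$ | Observable | $\Sigma$ |
|---|---|---|---|
| (E) | $\pi_H$ | product | $0$ |
| (P) | a fixed law $\mu$ | product | $\log\max_\theta \mu(\theta)/\pi_H(\theta)$ |
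| (A) | a fixed law $\mu$ | arbitrary | $\log\max_\theta 1/\pi_H(\theta)$ |

We set $\Lambda=\sqrt{3+\Sigma}\,\log(3+\Sigma)$.

**Theorem 2.3** (Smoothness at all times)**.** *For every experiment, every $r\ge1$ and all $V_1,\dots,V_r:\Omega\to\mathbb R$,*
$$|D^r\Phi(H)[V_1,\dots,V_r]|\le C\,\Lambda^r\prod_{j=1}^r\|V_j\|_\infty ,$$
*where $C$ depends only on $m$ and $r$.*

### 2.2 Universality

**Setup 2.4** (Weights)**.** *Let $k\ge2$. The vectors $a,\tilde a\in\mathbb R^N$ have jointly independent coordinates with mean $0$ and variance $1$. For each $i$, the first $k$ moments of $a_i$ and $\tilde a_i$ agree. For every $j$, their $j$th absolute moments are at most a constant $\nu_j$.*

*The energy and the observables are $C^{k+1}$ functions of the weights. They may also depend on auxiliary randomness that is independent of the weights and shared by both runs. All other data are deterministic.*

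A tilde marks quantities computed from $\tilde a$, and $\partial_i$ is the derivative in the $i$th weight. Neither vector has to be Gaussian. A *hybrid* is a random vector
$$(a_1,\dots,a_{i-1},\zeta y,\tilde a_{i+1},\dots,\tilde a_N),\qquad y\in\{a_i,\tilde a_i\},\quad \zeta\in[0,1].$$
Let $G$ be the list $(H,f_1,\dots,f_m)$, or $(H,F)$ in type (A). Its norm $\|G\|_\infty$ is the largest sup norm of its entries.

**Theorem 2.5** (Laws)**.** *In Setup 2.4, suppose that at every hybrid*
$$\big\|\,\Lambda\,\|\partial_i^rG\|_\infty\big\|_{L^{2k+2}}\le\rho\,\varepsilon^r\qquad(i\le N,\ 1\le r\le k+1).$$
*Then for every $\psi$ whose derivatives of orders $1,\dots,k+1$ are bounded by $1$,*
$$|\mathbb E\,\psi(\Phi)-\mathbb E\,\psi(\tilde\Phi)|\le CN\varepsilon^{k+1}(\rho+\rho^{k+1}). \tag{2}$$
*The constant depends only on $k$, $m$ and $\nu_{2k+2}$.*

Taking $\psi(x)=x$ compares probabilities over both the weights and the dynamics. Other choices compare the fluctuations of $\Phi$ from one draw of the weights to the next.

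With fewer matching moments we can still compare time scales. The next two theorems assume that, at every weight vector,
$$\|\partial_i^rH\|_\infty\le\varepsilon^r\qquad(i\le N,\ 1\le r\le k+1). \tag{3}$$
We say that the weights have *exponential tails* if $\mathbb Ee^{|a_i|/K}\le2$ and $\mathbb Ee^{|\tilde a_i|/K}\le2$ for a constant $K$ and all $i$.

**Theorem 2.6** (Hitting times)**.** *Assume Setup 2.4, exponential tails, and (3) with $\varepsilon\le\varepsilon_0(k,K)$. Start each run from its Gibbs measure. Let $\varphi(s)$ be $e^{-s}$ or $1-e^{-s}$. Then for every target and every $t>0$,*
$$\mathbb E\langle\varphi(\tau/t)\rangle\le e^{CN\varepsilon^{k+1}}\,\mathbb E\langle\varphi(\tilde\tau/t)\rangle,\qquad C=C(k,K).$$

The roles of $a$ and $\tilde a$ can be exchanged. So if $N\varepsilon^{k+1}=O(1)$ along a sequence of models, then $\tau$ and $\tilde\tau$ have the *same order of magnitude*. By this we mean that, for every sequence $t_n$, the ratio $\tau/t_n$ tends to $0$ in probability if and only if $\tilde\tau/t_n$ does, and likewise for tending to $\infty$.

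**Theorem 2.7** (Relaxation time)**.** *Assume Setup 2.4 and (3) with $k=2$. For every integer $\ell\ge1$,*
$$\mathbb E\,|\log t_{\rm rel}-\log\tilde t_{\rm rel}|\le\frac{\log|\Omega|}{\ell}+C\nu_3N\varepsilon^3\ell^2+4\sqrt N\varepsilon,$$
*where $C$ is absolute.*

## 3 Applications

Setup 2.4 holds throughout this section, with moment bounds independent of $n$.

### 3.1 Training Tensor Programs

Let $A^1,\dots,A^L$ be $n\times n$ matrices whose entries are the weights divided by $\sqrt n$. A state $\theta\in\Omega$ lists the trainable parameters, at any finite precision. For $i=1,\dots,M$ the program computes
$$x^i_\alpha=\phi^i_{\theta,\alpha}(g^1_\alpha,\dots,g^{i-1}_\alpha;c^1,\dots,c^{i-1}),\qquad g^i=(W^i+\Delta^i_\theta)x^i,\qquad c^i=\frac1n\sum_{\alpha=1}^nx^i_\alpha .$$
Each $W^i$ is $0$, some $A^l$, or its transpose. The matrix $\Delta^i_\theta$ is a trained update. We train in the energy
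$$H(\theta)=U(\theta)+\beta\,c^M(\theta),$$
where $c^M$ is the loss and $U$ is any deterministic regularizer. The *prior* is the law proportional to $e^{-U}$.

**Setup 3.1.** *The numbers $L,M,K$ are fixed. The program lies in one of three classes, each with an exponent $\gamma$.*

- **(D) Deep**, $\gamma=1/2$. *All nonlinearities, and their derivatives up to order $k+1$, are bounded by $K$. Also $\|\Delta^i_\theta\|_{\rm op}\le K$.*
- **(S) Shallow**, $\gamma=1$. *The program is in class (D), and $x^i$ does not depend on the weights whenever $W^i$ or $\Delta^i_\theta$ is nonzero.*
- **(F) Few states**, $\gamma=1$. *We have $|\Omega|\le n^K$. For each $\theta$ the program is as in [1, Setup 3.6], with Gaussian initial vectors, polynomially smooth nonlinearities and no $\Delta$. The smoothness profile and the moment bounds on initial scalars are uniform in $\theta$ and $n$.*

*Each $f_j$ is a $[-1,1]$-valued function of $\theta$ and the scalars. Its derivatives in the scalars, up to order $k+1$, are bounded by $K$.*

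Class (S) contains the two-hidden-layer network
$$\xi\mapsto\tfrac1n\,v^\top\tanh\big((A+\Delta)\tanh(u\xi)\big)$$
with a smooth loss on a fixed dataset. All of $u,v,\Delta$ may be trained, provided $\|v\|_\infty$ and $\|\Delta\|_{\rm op}$ stay bounded. The observables may be its predictions or its test loss.

**Theorem 3.2** (Training at all times)**.** *In Setup 3.1, let $\beta=n^b$ with $b\ge0$ fixed. Put $\rho=\beta n^{-\gamma}$ for experiments of type (E), and $\rho=\beta^{3/2}n^{-\gamma}$ for experiments of type (P) started from the prior. For fixed $m$, and $\psi$ as in Theorem 2.5,*
$$\sup_{t_1\le\dots\le t_m}|\mathbb E\,\psi(\Phi)-\mathbb E\,\psi(\tilde\Phi)|\le n^{(3-k)/2+o(1)}(\rho+\rho^{k+1}). \tag{4}$$

The bound tends to zero when $b$ is below the following values.

| Class and start | $k=2$ | $k=3$ | $k=4$ | limit as $k\to\infty$ |
|---|---|---|---|---|
| (S) or (F), equilibrium | $1/2$ | $1$ | $11/10$ | $3/2$ |
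| (S) or (F), prior | $1/3$ | $2/3$ | $11/15$ | $1$ |
| (D), equilibrium | none | $1/2$ | $3/5$ | $1$ |
| (D), prior | none | $1/3$ | $2/5$ | $2/3$ |

Uniform, Rademacher and symmetrically truncated Gaussian weights, normalized to variance $1$, all match the Gaussian with $k=3$.

At $\beta=n$ the loss competes with the entropy of order $n$ trainable parameters. In this case each additional moment gives a finer conclusion.

**Corollary 3.3** (Two, three and four moments)**.** *Consider class (S) with $\beta=n$.*

1. *If $k\ge2$ and $\log|\Omega|=O(n)$, then $\mathbb E|\log t_{\rm rel}-\log\tilde t_{\rm rel}|=O(n^{5/6})$.*
2. *If $k\ge3$ and the weights have exponential tails, then hitting times from equilibrium have the same order of magnitude, for every sequence of targets.*
3. *If $k\ge4$, then the left side of (4) is $O(n^{-1/2})$ for experiments of type (E).*

**Remark 3.4** (Langevin training)**.** In classes (S) and (D), bound (4) is uniform in $\Omega$ and $R$, so it passes to diffusions. Let $\theta\in\mathbb R^d$ and let $U$ be a positive multiple of $\|\theta\|^2$. Suppose that, at fixed weights, the loss has bounded derivatives in $\theta$ up to order three.

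Take $R=2h^{-2}$ between neighbors of the grid $h\mathbb Z^d$, restricted to boxes that grow as $h\to0$. The generators converge to $u\mapsto\sum_j\partial_j^2u-\nabla H\cdot\nabla u$, and the chains converge in law to the solution of $d\Theta=-\nabla H\,dt+\sqrt2\,dB$ [26, Chapter 7]. By dominated convergence, (4) holds for this diffusion, for continuous observables and an empty target.

### 3.2 Spin glasses

Let $\Omega=\{\pm1\}^n$, and let $R=1$ on pairs that differ in one spin and $R=0$ otherwise. Then (1) is Glauber dynamics. Fix $p\ge2$ and $\beta>0$, and let
$$H(\theta)=U(\theta)+\beta n^{-(p-1)/2}\sum_{I\subseteq[n],\,|I|=p}a_I\prod_{\alpha\in I}\theta_\alpha .$$
Here $U$ is deterministic with $\|U\|_\infty=O(n)$, for example a field or a planted signal. The case $p=2$ is the Sherrington–Kirkpatrick (SK) model. Observables may depend on the weights through the energies $H(\Theta_{t_j})$, with derivatives up to order $k+1$ bounded by a constant.

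**Theorem 3.5** (Spin glasses at all times)**.** *Fix $m$. The following hold at every fixed $\beta$.*

1. **Arbitrary start.** *For every deterministic initial law,*
$$\sup_{t_1\le\dots\le t_m}d_{\rm TV}\Big(\operatorname{Law}(\Theta_{t_j})_{j\le m},\operatorname{Law}(\tilde\Theta_{t_j})_{j\le m}\Big)\le C\,n^{p-(k+1)(p-2)/2}(\log n)^{k+1}.$$
*The laws are taken over both weights and dynamics. The same bound holds for the left side of (2) in type (A), and hence for $\sup_t|\Pr[\tau>t]-\Pr[\tilde\tau>t]|$.*
2. **Equilibrium.** *In type (E), the left side of (2) is at most $Cn^{p-(k+1)(p-1)/2}$, uniformly in the times.*
3. **SK hitting times.** *Let $p=2$, with exponential tails and equilibrium starts. If $k\ge3$, then $\tau$ and $\tilde\tau$ have the same order of magnitude for every sequence of targets. If $U=0$ and $B_Y=\{\theta:\theta\cdot Y\le0\}$, then $k=2$ suffices.*
4. **Relaxation.** *For $k=2$ and every $p$, we have $\mathbb E|\log t_{\rm rel}-\log\tilde t_{\rm rel}|=O(n^{5/6})$.*

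The first two bounds tend to zero with the following numbers of matching moments.

| $p$ | $2$ | $3$ | $4$ | $5,6$ | $\ge7$ |
|---|---|---|---|---|---|
| Arbitrary start | not covered | 6 | 4 | 3 | 2 |
| Equilibrium | 4 | 3 | 2 | 2 | 2 |

Mixed moments of the overlaps $\Theta_{t_i}\cdot\Theta_{t_j}/n$ are averages of product observables. Part 2 therefore covers the mean spin autocorrelation at every time.

**Remark 3.6.** The last case of part 3 is the time needed to bring the overlap with an independent Gibbs sample down to zero. It transfers Gaussian estimates to other weights.

For instance, the preprint [23] shows, for Gaussian SK with $U=0$ and $\beta>1$, that a typical Gibbs start is within total variation $1/4$ of equilibrium by time $t_n=\exp(n^{1-c})$, for some $c>0$. Since $\pi_H(B_Y)\ge1/2$, stationarity gives $\Pr[\tau>jt_n]\le(3/4)^j+o(1)$ for each fixed $j$. Granting that result, part 3 gives $\tau/(nt_n)\to0$ in probability for every centered, unit-variance law with exponential tails.

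## 4 Comparison with Earlier Work

**Iterations.** Universality for a fixed number of steps is known for message passing [3–6] and for Tensor Programs [1]. Han [7] reaches $t\ll(\log n/\log\log n)^{1/3}$ steps for general first order methods. He also treats longer runs of gradient descent when the sample size is much larger than the dimension [8]. These results need neither noise nor reversibility, so ours do not contain them. We take from [1, 3] the strategy of bounding derivatives in single weights, and class (F) uses the derivative bounds of [1] directly.

**Spin glass dynamics.** Universality on fixed time intervals is proved for Langevin-type systems in [9–12]. Results on long time scales include [22, 23], for Gaussian disorder. We know of no earlier comparison between disorder distributions that holds uniformly in time at low temperature.

**Statics.** Universality of the free energy is proved in [13, 14], and Auffinger and Chen [15] compare Gibbs measures by matching moments. We use Lindeberg's replacement method and a smoothed maximum as Chatterjee [14] does. The role of four moments parallels the theorem of Tao and Vu [16].

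**Complex coefficients.** Holomorphic families of sectorial forms are classical [17]. Lemma B.1 is due to Liskevich and Perelmuter [18], and $L^q$ bounds for complex coefficients are developed in [19]. Analytic dependence on conductances is familiar in homogenization [20]. Ding and Peres [21] showed that bounded changes of conductances can alter mixing times. Our contribution is to match $q$ to the initial distance from equilibrium and to use the resulting bounds in a replacement argument.

## 5 Limitations of Our Results

Reversibility and positive temperature are essential to the proofs, so plain SGD is not covered. An experiment uses a fixed number of snapshots and one target. Far from equilibrium, we stop short of the SK model and of training at $\beta=n$. In those cases one weight moves the energy by order $n^{-1/2}$ while $\Sigma$ is of order $n$, and these two facts alone cannot imply universality.

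**Proposition 5.1.** *There are experiments of type (P), with $m=1$ and $\Sigma\to\infty$, for which $\|D\Phi\|\ge c\sqrt\Sigma$. Moreover, take any two distinct weight distributions. There are models with $\|\partial_1H\|_\infty=n^{-1/2}$ and $\Sigma=O(n)$ with high probability, in which the two laws of a single snapshot stay apart in total variation.*

These examples do not decide the question for the SK model itself, which remains open.

## A Theorem 2.3 in a Simple Scenario

Take two states with $R=1$ and energy gap $E$. Start in one state and let the other be the target. The survival probability is
$$\Phi(E)=\exp\big(-t/(1+e^E)\big).$$
Differentiating produces powers of $t$. However, $1/(1+e^E)$ has positive real part whenever $|\operatorname{Im}E|\le1$, so $|\Phi|\le1$ on this strip. Cauchy's estimate gives $|\Phi^{(r)}(E)|\le r!$ for all real $E$ and all $t$.

In general, complex jump rates can amplify the sup norm. We will control an $L^q$ norm instead, on a strip of width of order $q^{-1/2}$.

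## B Technical Preliminaries

### B.1 Sectors

Let $S_\delta=\{z:|\arg z|\le\delta\}\cup\{0\}$. For $\delta<\pi/2$ this is a convex cone, and its elements satisfy $|\sum z_j|\ge\cos\delta\sum|z_j|$.

**Lemma B.1** ([18])**.** *Let $q\ge2$ and write $z^*=\bar z|z|^{q-2}$. Then $(z_1-z_0)(z_1^*-z_0^*)\in S_{\pi/2-1/\sqrt q}$ for all $z_0,z_1\in\mathbb C$.*

*Proof.* Let $z_s=z_0+s(z_1-z_0)$. Where $z_s\ne0$, write $z_1-z_0=(\xi+i\eta)z_s/|z_s|$ with $\xi,\eta$ real. Then
$$(z_1-z_0)\frac{d}{ds}z_s^*=|z_s|^{q-2}\big[(q-1)\xi^2+\eta^2+i(q-2)\xi\eta\big].$$
The real part of the bracket is at least $2\sqrt{q-1}\,|\xi\eta|$. So the cosine of its argument is at least $2\sqrt{q-1}/q\ge\sin(1/\sqrt q)$. Now integrate over $s\in[0,1]$. □

### B.2 Derivatives

**Lemma B.2.** *Let $g$ be holomorphic near the disc $|z|\le\delta$. Suppose $|g|\le\mathcal M$ on the disc, where $\mathcal M\ge e$, and $|g|\le1$ on its real diameter. Then $|g^{(r)}(0)|\le e\,r!\,(2\log\mathcal M/\delta)^r$.*

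*Proof.* On the upper half-disc, $\omega(z)=\frac2\pi\arg\frac{\delta+z}{\delta-z}$ is bounded and harmonic. It equals $0$ on the diameter and $1$ on the arc, and $\omega(z)\le2|z|/\delta$. The maximum principle gives $\log|g|\le\omega\log\mathcal M$. The lower half-disc is handled in the same way. Thus $|g|\le e$ for $|z|\le\delta/(2\log\mathcal M)$, and Cauchy's estimate applies. □

We use two further standard facts. By *polarization*, the norm of a symmetric $r$-linear form is at most $r^r/r!$ times the supremum of its absolute value on repeated unit vectors. It therefore suffices to differentiate along lines $H+zV$, with $V$ real and $\|V\|_\infty\le1$.

By the *chain rule*, if $\|D^j\Psi(G)\|\le A\Lambda^j$ for $1\le j\le r$, then
$$|\partial_i^r(\Psi\circ G)|\le A\sum_{\mathcal P}\prod_{S\in\mathcal P}\Lambda\,\|\partial_i^{|S|}G\|_\infty, \tag{5}$$
where $\mathcal P$ ranges over the partitions of $\{1,\dots,r\}$.

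## C A Priori Bounds for Complex Energies

Let $Z:\Omega\to\mathbb C$ satisfy $\|\operatorname{Im}Z\|_\infty\le\eta<\pi/2$. Define $L_Z$ by the rates (1), and put
$$w(\theta)=e^{-Z(\theta)},\qquad \kappa(\theta,\theta')=\frac{R(\theta,\theta')}{e^{Z(\theta)}+e^{Z(\theta')}},\qquad \pi_Z=\frac{w}{\sum w}.$$
Both $w$ and $\kappa$ take values in $S_\eta$, and $\kappa$ is symmetric. Summation by parts gives
$$-\sum_\theta w\,(L_Zu)\,v=\mathcal E_Z(u,v)\overset{\rm def}{=}\frac12\sum_{\theta,\theta'}\kappa(\theta,\theta')\,(u(\theta)-u(\theta'))(v(\theta)-v(\theta')). \tag{6}$$

For $B\subseteq\Omega$, let $L_Z^B$ act on functions vanishing on $B$ by $L_Z^Bu=\mathbb I_{B^c}L_Zu$. Set $P_tf=e^{tL_Z^B}(\mathbb I_{B^c}f)$. For real $Z$ this is the semigroup of the process killed on $B$. Below, $\|\cdot\|_q$ is the norm of $L^q(\pi_{\operatorname{Re}Z})$.

**Lemma C.1.** *Let $q\ge2$ and $\|\operatorname{Im}Z\|_\infty\le1/(8\sqrt q)$. Then $\|P_tf\|_q\le15q\,\|f\|_q$ for all $t\ge0$.*

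*Proof.* Put $\delta=q^{-1/2}$. The case $t=0$ is clear.

**Bounding the resolvent.** Let $\lambda\ne0$ with $|\arg\lambda|\le\pi/2+\delta/2$, and suppose $(\lambda-L_Z^B)u=f$. Multiply by $wu^*$, which vanishes on $B$, and sum. By (6),
$$\lambda\sum w|u|^q+\mathcal E_Z(u,u^*)=\sum wfu^*.$$
The first term on the left has argument at most $\pi/2+5\delta/8$ in absolute value. By Lemma B.1, the second lies in $S_{\pi/2-7\delta/8}$. The angle between them is thus at most $\pi-\delta/4$. Hence the left side has modulus at least
$$\sin(\delta/4)\cos(\delta/8)\,|\lambda|\sum|w||u|^q.$$
Hölder's inequality on the right side gives $|\lambda|\,\|u\|_q\le5\|f\|_q/\delta$. In particular $\lambda-L_Z^B$ is invertible.

**Bounding the semigroup.** Let $\Gamma$ consist of the rays $\arg\lambda=\pm(\pi/2+\delta/2)$, $|\lambda|\ge1/t$, joined by the arc of radius $1/t$ through the positive axis. The spectrum lies to its left, so
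$$e^{tL_Z^B}=\frac1{2\pi i}\int_\Gamma e^{t\lambda}(\lambda-L_Z^B)^{-1}\,d\lambda .$$
Substituting $s=t|\lambda|$ removes $t$ from the estimate:
$$\|P_t\|_{q\to q}\le\frac5{2\pi\delta}\Big(2\pi e+2\int_1^\infty e^{-s\sin(\delta/2)}\frac{ds}s\Big)\le15q.\qquad\square$$

*Proof of Theorem 2.3.* Take $q=3+\Sigma$. Let $Z=H+zV$, with $V$ real, $\|V\|_\infty\le1$ and $|z|\le1/(8\sqrt q)$. For a fixed target, and with $t_0=0$,
$$\Phi(Z)=\sum_{\theta_0,\dots,\theta_m}\mu(\theta_0)\prod_{j=1}^mP_{t_j-t_{j-1}}(\theta_{j-1},\theta_j)\,F(\theta_1,\dots,\theta_m),$$
where $\mu=\pi_Z$ in type (E). This expression is holomorphic in $z$.

For a product observable it equals $\sum\mu u$, where $u=P_{t_1}(f_1P_{t_2-t_1}(f_2\cdots))$. Lemma C.1 gives $\|u\|_q\le(15q)^m$. We now treat the three types.

- In type (E), $|\pi_Z|\le2\pi_{\operatorname{Re}Z}$. Hence $|\Phi(Z)|\le2\|u\|_q$.
- In type (P), $\mu\le e^{\Sigma+1}\pi_{\operatorname{Re}Z}\le e^q\pi_{\operatorname{Re}Z}$. Hence $|\Phi(Z)|\le(\sum\mu|u|^q)^{1/q}\le e\|u\|_q$.
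- In type (A), the same argument applied to point masses gives $\|\cdot\|_\infty\le e\|\cdot\|_q$. Every row of $P_t$ therefore has $\ell^1$ norm at most $15eq$, and $|\Phi(Z)|\le(15eq)^m$.

For a target $B_Y$, we sum these expressions against $\pi_Z(y)$, which costs a factor of at most $2$.

In all cases $|\Phi(Z)|\le2e(15eq)^m$, while $|\Phi(Z)|\le1$ for real $z$. Lemma B.2 and polarization finish the proof. □

## D Proof of Theorem 2.5

**Bounding derivatives.** The value $\Phi$ is linear in each $f_j$, or in $F$, and $\Lambda\ge1$. Theorem 2.3 therefore gives $\|D^r(\psi\circ\Phi)\|\le C\Lambda^r$ as a function of the whole list $G$. Put $h=\psi\circ\Phi\circ G$. Each product in (5) has between $1$ and $k+1$ factors, so Hölder's inequality gives
$$\|\partial_i^rh\|_{L^2}\le C(\rho+\rho^{k+1})\varepsilon^r\qquad(1\le r\le k+1)$$
at every hybrid.

**Taylor expansion and cancellation.** Let $h_i(y)=h(a_1,\dots,a_{i-1},y,\tilde a_{i+1},\dots,\tilde a_N)$. Then $h(a)-h(\tilde a)=\sum_i[h_i(a_i)-h_i(\tilde a_i)]$, and
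$$h_i(y)=\sum_{r=0}^k\frac{y^r}{r!}h_i^{(r)}(0)+\frac{y^{k+1}}{k!}\int_0^1(1-\zeta)^kh_i^{(k+1)}(\zeta y)\,d\zeta. \tag{7}$$
The coefficients $h_i^{(r)}(0)$ are integrable and independent of $(a_i,\tilde a_i)$. So the polynomial parts have equal expectations. By Cauchy–Schwarz, each remainder has expected absolute value at most $C\nu_{2k+2}^{1/2}(\rho+\rho^{k+1})\varepsilon^{k+1}$. Summing over $i$ proves (2). □

## E Proof of Theorem 2.6

Here the derivatives must be small relative to the quantity itself.

**Lemma E.1.** *Let $\Psi(H)=\langle\varphi(\tau/t)\rangle$, with $\varphi$ and the start as in Theorem 2.6. Then $\|D^r\Psi(H)\|\le C_r\Psi(H)$.*

*Proof.* Let $Z=H+zV$, with $V$ real, $\|V\|_\infty\le1$ and $|z|\le1/2$. By Cauchy's estimate and polarization, it suffices to extend $\Psi$ holomorphically with $|\Psi(Z)|\le C\Psi(H)$. Since $|\pi_Z|\le C\pi_H$, we may assume that the target $B$ is fixed.

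Write $w_H,\kappa_H$ for the values at $z=0$. The ratio $w/w_H$, and the ratio $\kappa/\kappa_H$ on edges, lie in $S_{1/2}$ and have modulus in $[1/2,2]$. Define
$$Q_Z(u,v)=\sum wuv+t\,\mathcal E_Z(u,v),\qquad\|u\|^2=Q_H(u,\bar u).$$
Then $\operatorname{Re}Q_Z(u,\bar u)\ge\|u\|^2/C$ and $|Q_Z(u,v)|\le C\|u\|\|v\|$.

Let $\mathcal V$ be the space of functions vanishing on $B$. There is a unique $u_Z\in\mathcal V$ such that
$$Q_Z(u_Z,v)=\sum wv\qquad\text{for all }v\in\mathcal V,$$
and it is holomorphic in $z$. For real $z$ it solves $(1-tL_Z)u_Z=1$ off $B$. Thus $u_Z(\theta)$ is the mean of $1-e^{-\tau/t}$ from the start $\theta$. Since $|\sum w|\ge\sum w_H/C$, it remains to bound $\sum wu_Z$ and $\sum w(1-u_Z)$.

**The case $\varphi(s)=1-e^{-s}$.** Taking absolute values does not increase $\|\cdot\|$. So for $v\in\mathcal V$,
$$\Big|\sum wv\Big|\le2\sum w_H|v|=2Q_H(u_H,|v|)\le2\|u_H\|\|v\|.$$
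Taking $v=\bar u_Z$ gives $\|u_Z\|\le C\|u_H\|$. Taking $v=u_Z$ then gives
$$\Big|\sum wu_Z\Big|\le C\|u_H\|^2=C\sum w_Hu_H.$$

**The case $\varphi(s)=e^{-s}$.** Put $v_Z=1-u_Z$. The form $Q_Z(v_Z,\cdot)$ vanishes on $\mathcal V$, and the functions $1$, $\bar v_Z$, $v_H$ agree on $B$. Hence
$$\sum wv_Z=Q_Z(v_Z,1)=Q_Z(v_Z,\bar v_Z)=Q_Z(v_Z,v_H).$$
The last equality gives $\|v_Z\|\le C\|v_H\|$. Therefore $|\sum wv_Z|\le C\|v_H\|^2=C\sum w_Hv_H$. □

*Proof of Theorem 2.6.* Let $h=\Psi\circ H$. By (3), (5) and Lemma E.1, $|\partial_i^rh|\le C\varepsilon^rh$. With $h_i$ as in Appendix D, Grönwall's inequality gives
$$e^{-C\varepsilon|y|}h_i(0)\le h_i(y)\le e^{C\varepsilon|y|}h_i(0). \tag{8}$$
Take $\varepsilon$ small enough that $C\varepsilon\le1/(2K)$. The expected remainders in (7) are then at most $C\varepsilon^{k+1}\mathbb Eh_i(0)$ in absolute value. By (8) and independence, $\mathbb Eh_i(0)\le C\,\mathbb Eh_i(\tilde a_i)$. It follows that
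$$\mathbb Eh_i(a_i)\le(1+C\varepsilon^{k+1})\,\mathbb Eh_i(\tilde a_i). \tag{9}$$
Chaining these $N$ inequalities proves the theorem. □

## F Proof of Theorem 2.7

We condition on the auxiliary randomness.

**A smooth proxy.** Let $Z=H+zV$, with $V$ real, $\|V\|_\infty\le1$ and $|z|\le1/(2\ell)$. If $-L_Zu=\lambda u$ with $u\ne0$, then $\lambda\sum w|u|^2=\mathcal E_Z(u,\bar u)$. Hence $\lambda\in S_{1/\ell}$.

By connectedness, $\lambda=0$ forces $u$ to be constant. The equation $L_Zu=1$ has no solution, because $\sum wL_Zu=0\ne\sum w$. So $0$ is algebraically simple.

The sum of $\lambda^{-\ell}$ over the other eigenvalues is therefore holomorphic in $z$. Each term is a nonzero element of $S_1$, and so is the sum. Thus
$$\Psi_\ell(Z)=\frac1\ell\log\sum_{\lambda\ne0}\lambda^{-\ell}$$
is holomorphic, with $|\operatorname{Im}\Psi_\ell|\le1/\ell$.

Expanding the imaginary part in a Fourier series on the circle $|z|=1/(2\ell)$ bounds the $r$th derivative at $0$ by $2\,r!\,(2\ell)^r/\ell$. By polarization, $\|D^r\Psi_\ell\|\le C_r\ell^{r-1}$. For real energies,
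$$0\le\Psi_\ell-\log t_{\rm rel}\le\ell^{-1}\log|\Omega| .$$

**Comparing means.** By (3) and (5), $|\partial_i^3(\Psi_\ell\circ H)|\le C\ell^2\varepsilon^3$. Expansion (7) with $k=2$ gives
$$|\mathbb E\log t_{\rm rel}-\mathbb E\log\tilde t_{\rm rel}|\le\ell^{-1}\log|\Omega|+C\nu_3N\varepsilon^3\ell^2 .$$

**Concentration.** The spectral gap is the minimum of $\mathcal E_H(u,u)/\min_s\sum w_H(u-s)^2$ over nonconstant real $u$. Adding a real $V$ to $H$ changes the numerator and the denominator by factors between $e^{-\|V\|_\infty}$ and $e^{\|V\|_\infty}$. So $\log t_{\rm rel}$ is $2\varepsilon$-Lipschitz in each weight. By the Efron–Stein inequality, its variance is at most $4N\varepsilon^2$ in both runs. The triangle inequality finishes the proof. □

## G Proofs for Section 3

### G.1 Tensor Programs

Let $\partial$ be the derivative in one matrix entry. Each derivative in the corresponding weight carries an extra factor $n^{-1/2}$.

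**Lemma G.1.** *In Setup 3.1, let $c$ be a scalar, $1\le r\le k+1$ and $q<\infty$. Uniformly over hybrids,*
$$\big\|\max_\theta|c|\big\|_{L^q}\le n^{o(1)},\qquad\big\|\max_\theta|\partial^rc|\big\|_{L^q}\le n^{-\gamma+o(1)}.$$
*In class (S), $|\partial^rc|\le C/n$ for all states and all weights.*

*Proof.* In classes (S) and (D) we have $|c|\le K$. By the chain rule, $\partial^rx^i$ is a sum of boundedly many coordinatewise products. Each product consists of a bounded vector and at least one factor $\partial^sg^j$ or $(\partial^sc^j)\mathbf 1$, with $j<i$ and $s\ge1$. Both $\|\cdot\|_1$ and $\|\cdot\|_2$ are submultiplicative for coordinatewise products.

**Class (S).** Each $\partial g^j$ has at most one nonzero entry, bounded by $K$, and higher derivatives of $g^j$ vanish. Also $\|(\partial^sc^j)\mathbf 1\|_1\le\|\partial^sx^j\|_1$. Induction on $i$ gives $\|\partial^rx^i\|_1\le C$, and so $|\partial^rc^i|\le C/n$.

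**Class (D).** Here $\|(\partial^sc^j)\mathbf 1\|_2\le\|\partial^sx^j\|_2$ and
$$\|\partial^sg^j\|_2\le(\|W^j\|_{\rm op}+K)\|\partial^sx^j\|_2+s\|\partial^{s-1}x^j\|_\infty .$$
By induction, $\|\partial^rx^i\|_2$ is bounded by a fixed polynomial in $\max_l\|A^l\|_{\rm op}$. The same is then true of $\sqrt n\,|\partial^rc^i|$.

Hybrids have independent centered entries. Latała's inequality [24] bounds $\mathbb E\|A^l\|_{\rm op}$ by a constant when the entries have second moments $O(n^{-1})$ and fourth moments $O(n^{-2})$. The Hoffmann-Jørgensen inequality [25, Chapter 6] gives
$$\big\|\|A^l\|_{\rm op}\big\|_{L^q}\le C_q\Big(\mathbb E\|A^l\|_{\rm op}+\big\|\max_{\alpha,\alpha'}|A^l_{\alpha\alpha'}|\big\|_{L^q}\Big),$$
and the right side is $O(1)$.

**Class (F).** Lemmas J.6 and K.6 of [1] give $\|c\|_{L^{q'}}\le C_{q'}$ and $\|\partial^rc\|_{L^{q'}}\le C_{q'}/n$ for every finite $q'$. They require only independent centered entries with scaled moment bounds, so they apply to hybrids. Their constants are uniform over programs of a given length with common smoothness and moment bounds. Taking the maximum over $\theta$ costs $|\Omega|^{1/q'}\le n^{K/q'}$, and $q'\ge q$ is arbitrary. □

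*Proof of Theorem 3.2.* For the prior, $\Sigma\le2\beta\max_\theta|c^M|$. Hence $\Lambda\le\sqrt\beta\,n^{o(1)}$ in every $L^q$. In equilibrium, $\Lambda$ is constant.

Lemma G.1 and the chain rule give $\|\partial_i^rG\|_\infty\le\beta n^{-\gamma-r/2+o(1)}$ in every $L^q$. By Hölder's inequality, Theorem 2.5 applies with $N=Ln^2$, $\varepsilon=n^{-1/2}$, and $\rho n^{o(1)}$ in place of $\rho$. □

*Proof of Corollary 3.3.* The last statement of Lemma G.1 gives $\|\partial_i^rG\|_\infty\le\varepsilon^r$ at all weights, with $\varepsilon=Cn^{-1/2}$. For the three parts, apply Theorem 2.7 with $\ell=\lceil n^{1/6}\rceil$, Theorem 2.6 with $k=3$, and Theorem 2.5 with $k=4$ and constant $\rho$. □

### G.2 Proof of Theorem 3.5

The energy is affine in the weights. We have $N\le n^p$ and $\|\partial_IH\|_\infty=\delta\overset{\rm def}{=}\beta n^{-(p-1)/2}$. Thus (3) holds with $\varepsilon=\delta$, and $\|\partial_I^rG\|_\infty\le C\delta^r$.

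Part 2 now follows from Theorem 2.5, the first claim of part 3 from Theorem 2.6, and part 4 from Theorem 2.7 with $\ell=\lceil n^{1/6}\rceil$.

**Arbitrary start.** Let $b$ be a hybrid. Symmetrize with independent signs, and apply Hoeffding's inequality with a union bound over the $2^n$ states. This gives, for $q\ge2$,
$$\Big\|\max_\theta\Big|\sum_Ib_I\prod_{\alpha\in I}\theta_\alpha\Big|\Big\|_{L^q}\le C_q\sqrt n\,\big\|\|b\|_2\big\|_{L^q}\le C_q\,n^{(p+1)/2}.$$
Hence $\Sigma\le n\log2+2\|H\|_\infty$ is $O(n)$ in every $L^q$, and $\Lambda$ is $O(\sqrt n\log n)$ in every $L^q$.

Apply Theorem 2.5 in type (A), with $\rho=1$ and $\varepsilon=C\delta\sqrt n\log n$. The bound is uniform over indicator observables, which gives total variation. Taking $m=1$ and $F=1$ gives the claim about $\tau$.

**Two moments in zero field.** Let $p=2$, $U=0$ and $B_Y=\{\theta:\theta\cdot Y\le0\}$. Let $h$ be as in Appendix E. It suffices to prove (9) with the factor $1+C\delta^4$.

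Expand to order three in a weight $a_I$, and let $b$ be the corresponding hybrid with $b_I=0$. The only term not already controlled is $\frac16(\mathbb Ea_I^3-\mathbb E\tilde a_I^3)\,\mathbb E\,\partial_I^3h(b)$.

Pick $\alpha\in I$, and obtain $b'$ from $b$ by negating all couplings at $\alpha$. Flipping spin $\alpha$ in both $\Theta$ and $Y$ shows that $h$ is invariant under this negation. Therefore $\partial_I^3h(b')=-\partial_I^3h(b)$.

The laws of $b$ and $b'$ differ in fewer than $n$ coordinates, and their first two moments agree there. Replace these coordinates one at a time, using independent copies. By (9) with $k=2$, the mean of $h$ stays within a factor $e^{Cn\delta^3}=O(1)$ of $\mathbb Eh(b)$.

Since $H$ is affine, Lemma E.1 gives $|\partial_J^3\partial_I^3h|\le C\delta^6h$. By (7) and (8), each replacement changes the mean of $\partial_I^3h$ by at most $C\delta^6\,\mathbb Eh(b)$. Consequently
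$$2\,|\mathbb E\,\partial_I^3h(b)|\le Cn\delta^6\,\mathbb Eh(b)\le C\delta^4\,\mathbb Eh(b).$$
This proves the required form of (9). As $N\delta^4=O(1)$, part 3 follows. □

## H Proof of Proposition 5.1

Let $\Omega=\{-3d,\dots,3d\}$, with $R=1$ between neighbors. Start at $0$, and for $|s|\le1/4$ use the energy
$$H_s(j)=-\lfloor j/2\rfloor-s\,\mathbb I(j\text{ odd}).$$
Then $\Sigma$ is of order $d$.

Write $\sigma(x)=1/(1+e^{-x})$. The forward rates alternate between $\sigma(s)$ and $\sigma(1-s)$, and the two rates across each edge sum to $1$. On $\mathbb Z$, averaging the drift over the stationary law of the parity gives the speed
$$v(s)=\sigma(s)+\sigma(1-s)-1,\qquad v'(0)=\sigma'(0)-\sigma'(1)>0.$$
Moreover, $\Theta_t-v(s)t$ is a martingale with bounded jumps and rates, plus a bounded function of the parity. The total jump rate is at most $2$, so with high probability the boundary is not reached by time $d$. Thus, uniformly in $s$,
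$$\Theta_d=v(s)\,d+O_{\Pr}(\sqrt d).$$

For the first claim, take $s=K/\sqrt d$ with $K$ a large constant. The probability of $\{\Theta_d>(v(0)+v(s))d/2\}$ differs by at least $1/2$ between $H_0$ and $H_s$. By the mean value theorem, $\|D\Phi\|\ge\sqrt d/(2K)$ at some intermediate energy.

For the second claim, take $s=a_1/\sqrt n$ and $d=Kn$. Then
$$\frac{\Theta_d-v(0)d}{v'(0)K\sqrt n}=a_1+O_{\Pr}(K^{-1/2})+o_{\Pr}(1).$$
Two distinct distributions are separated by some bounded Lipschitz function. For $K$ large, that function of the left side separates the two laws of $\Theta_d$. □
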